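\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ln}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Approximation Threshold of Sampling Set Selection for Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well an efficient algorithm can choose a sampling set on a graph with $N$ nodes, when the criterion is the order-$k$ estimate $\Omega_k$ of the cut-off frequency. For every rational $k\ge1$ and every constant oversampling factor above one, the best polynomial time approximation ratio is $N^{\min\{1-1/k,\,1/k\}}$, up to arbitrarily small powers of $N$, unless $\mathrm P=\mathrm{NP}$. The hardness also holds without oversampling, and it is then tight for small budgets. For $k\ge3$ it holds on simple unweighted graphs. For the normalized Laplacian, the exponent jumps from $0$ at $k=1$ to $1/k$ at every $k>1$. In each case the optimal exponent is attained by selecting for $k=1$ or for $k=\infty$. The results also give the approximation threshold for minimizing the worst case predictive variance of a higher order Gaussian random field on a graph.
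\end{abstract}

\noindent\textbf{Index Terms:} Graph signal processing, Sampling set selection, Gaussian random field, Active learning, Hardness of approximation

\section{Introduction}
A smooth signal on a graph can be recovered from its values on a few nodes, provided that the nodes are well chosen. Making this choice is the central algorithmic task in the sampling theory of graph signals~\cite{Pesenson,Anis14}. It is also the task of batch active learning, where each sample is a label that has to be paid for~\cite{Gadde14}.

A standard criterion for a sampling set $S$ is its estimated cut-off frequency $\Omega_k(S)$, also called the spectral proxy of order $k$~\cite{Anis14,Anis16}. For $k=1$ it is the smallest eigenvalue of the grounded Laplacian. For $k=2$ it is the reciprocal of the constant in Pesenson's Poincar\'e inequality~\cite{Pesenson}. As $k\to\infty$ it tends to the true cut-off frequency. Gadde and Ortega~\cite{GO} showed that maximizing $\Omega_1$ minimizes the worst case predictive variance of a Gaussian random field (GRF). They argued that orders $k>1$ are better suited to bandlimited reconstruction and should be used for active learning.

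The resulting selection problem is described in~\cite{GO} as NP-hard, and in practice it is handled by a greedy heuristic. This leaves three questions. 1.~How close to the optimum can an efficient algorithm come? 2.~How does the answer depend on $k$? 3.~Does it help to take a few times more samples than the optimum is allowed? To our knowledge, no inapproximability bound was known for any $k>1$.

This paper answers the three questions. Our main contribution is a hardness theorem with the optimal exponent for every $k>1$. The exponent grows from $0$ at $k=1$ to $1/2$ at $k=2$, and then decays as $1/k$. No constant amount of oversampling lowers it. It is matched by the better of two sets which do not depend on $k$: one is chosen for $\Omega_1$, and the other for the low frequency eigenvectors. Thus, in the worst case, an algorithm designed for an intermediate order gains essentially nothing over the two extreme orders.

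\section{Sampling Set Selection for Graph Signals}
\subsection{Preliminaries and Notation}
Let $G$ be a connected undirected graph on a set $V$ of $N$ nodes, with positive rational edge weights. Its degree matrix is $D$, its Laplacian is $L$, and its normalized Laplacian is $\Ln=D^{-1/2}LD^{-1/2}$. We write $L_2(S^c)$ for the signals that vanish on $S$, and $B_{S^c}$ for the principal submatrix of $B$ on $S^c=V\setminus S$. For a budget $1\le m<N$, the selection problem of~\cite{Anis14,GO} is
\begin{equation}\label{eq:problem}
\OPT_k(m)=\max_{|S|=m}\Omega_k(S),\qquad \Omega_k(S)=\big(\lambda_{\min}[(L^k)_{S^c}]\big)^{1/k},
\end{equation}
or the same problem with $\Ln$ in place of $L$. We set $\Omega_k(V)=\infty$.

To treat both versions together, we give the nodes positive masses, collected in a diagonal matrix $M$. We put $A=M^{-1}L$ and $\ip fg=f^\top Mg$. Norms of signals always refer to this inner product, in which $A$ is self-adjoint. Define
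\[
\Omega_k(S)=\min_{f\in L_2(S^c),\ \|f\|=1}\ip f{A^kf}^{1/k}.
\]
The choice $M=I$ gives~\eqref{eq:problem}. The choice $M=D$ gives the normalized version, through the map $f\mapsto D^{1/2}f$. The eigenvalues of $A$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and $PW_\omega$ is the span of the eigenvectors with eigenvalue at most $\omega$. Some nonzero combination of the first $m+1$ eigenvectors vanishes on any given $m$ nodes, so
\begin{equation}\label{eq:ceiling}
\OPT_k(m)\le\lambda_{m+1}.
\end{equation}

For $\|f\|=1$, the number $\ip f{A^kf}$ is the $k$-th moment of a probability measure on the spectrum. It is therefore log-convex in $k$, and its $k$-th root is nondecreasing in $k$. In particular, $\Omega_k(S)$ is nondecreasing in $k$, and every signal satisfies
\begin{equation}\label{eq:interp}
\|A^{\kappa/2}f\|\le\|f\|^{1-\kappa/2}\,\|Af\|^{\kappa/2}\qquad(0<\kappa\le2).
\end{equation}

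A \emph{$(\rho,\beta)$-approximation} is a polynomial time algorithm which, given $G$ and $m$, returns $S$ with $|S|\le\beta m$ and $\Omega_k(S)\ge\OPT_k(m)/\rho$. Eigendecompositions and semidefinite programs are treated as exact. Their numerical errors affect only the constants below.

\subsection{Approximation Threshold and Predictive Variance}
Let
\[
\alpha(k)=\min\Big\{1-\frac1k,\ \frac1k\Big\}.
\]

\begin{theorem}[Hardness]\label{th:hard}
Fix a rational $k>1$, and constants $\beta\ge1$ and $0<\eta<1$. Unless $\mathrm P=\mathrm{NP}$, there is no $(N^{(1-\eta)a}/200,\,\beta)$-approximation, even for budgets $m\le N^\eta$, in any of the following cases:
\begin{itemize}
\item[(a)] $L$ on weighted graphs, with $a=\alpha(k)$;
\item[(b)] $\Ln$ on weighted graphs, with $a=1/k$;
\item[(c)] $L$ on simple unweighted graphs, with $a=1/k$ if $k\ge3$ and $a=\alpha(k)/2$ if $1<k<3$.
\end{itemize}
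The ratios of the edge weights are polynomially bounded. In (a) and (b), the same instances serve for all $k\ge2$.
\end{theorem}

\begin{theorem}[Matching algorithms]\label{th:alg}
Let $m\le m'\le N$ and $\gamma=1-\sqrt{(m-1)/m'}$. For either $L$ or $\Ln$, one can find in polynomial time two sets $S_\infty$ and $S_1$, each with at most $m'$ nodes, such that
\begin{align}
\Omega_k(S_\infty)&\ge\Big(\frac{\gamma^2m}{4N}\Big)^{1/k}\OPT_k(m)\quad\text{for all }k\ge1,\label{eq:alginf}\\
\Omega_1(S_1)&\ge\frac{\gamma^2}{500}\,\OPT_1(m).\label{eq:algone}
\end{align}
For $L$ and $1\le k\le2$, we also have $\Omega_k(S_1)\ge\frac{\gamma^2}{500}N^{-(1-1/k)}\OPT_k(m)$.
\end{theorem}

Fix $\beta>1$. If $\beta m\ge N$ we may sample every node. Otherwise $m'=\lfloor\beta m\rfloor$ gives $\gamma\ge1-\beta^{-1/2}$. The two theorems therefore determine the optimal exponent of $N$ in the approximation ratio:
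\begin{center}
\begin{tabular}{c|ccc}
 & $k=1$ & $1<k\le2$ & $k\ge2$\\\hline
$L$ & $0$ & $1-1/k$ & $1/k$\\
$\Ln$ & $0$ & $1/k$ & $1/k$
\end{tabular}
\end{center}
Without oversampling we have $m'=m$ and $\gamma\ge1/(2m)$, so the algorithms lose a further factor $O(m^2)$. The exponents remain tight for budgets $m\le N^\eta$ as $\eta\to0$.

The uniformity in $k$ also shows how large the order must be before the problem becomes easy again. For $\beta>1$ and an efficiently computable integer order $k=k(N)\ge2$, a constant ratio is achievable if $k$ is at least a constant times $\log N$. It is NP-hard to achieve if $k=o(\log N)$.

Now let $K=(L+\delta I)^{-1}$ be the covariance used in~\cite{GO}. The GRF with covariance $K^k$ is the Mat\'ern field on $G$~\cite{Matern}. Let $(K^k)_{S^c|S}$ be its conditional covariance given the samples on $S$.

\begin{corollary}
Fix a rational $k\ge1$ and $\beta>1$, and let $\delta>0$ be part of the input. With at most $\beta m$ samples, the minimum of $\lambda_{\max}[(K^k)_{S^c|S}]$ over $|S|=m$ can be approximated in polynomial time within $O(N^{\min\{k-1,1\}})$. For $k>1$, no smaller exponent is possible unless $\mathrm P=\mathrm{NP}$.
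\end{corollary}
\begin{proof}
As in~\cite{GO}, block inversion shows that $(K^k)_{S^c|S}$ is the inverse of $((L+\delta I)^k)_{S^c}$. By Minkowski's inequality for the spectral measure,
\[
\max\{\Omega_k(S),\delta\}\le\lambda_{\max}[(K^k)_{S^c|S}]^{-1/k}\le\Omega_k(S)+\delta .
\]
The upper bound follows from Theorem~\ref{th:alg}. For the lower bound, use Theorem~\ref{th:hard}(a) with $\delta\le\min_v\Omega_1(\{v\})$, so that $\delta\le\Omega_k(S)$ for every nonempty $S$.
\end{proof}

\section{Selection by the Two Extreme Orders}
Both algorithms use a sparsification theorem of Chkifa, Dolbeault, Krieg and Ullrich, which extends~\cite{BSS,BDM}. We state its finite case. The weights are found by a greedy procedure in polynomial time.

\begin{theorem}[{\cite[Theorem 3]{CDKU}}]\label{th:bss}
Let $a_v\in\mathbb R^r$ and $b_v\in\mathbb R^N$, for $v\in V$, satisfy $\sum a_va_v^\top\succeq I$, $\sum b_vb_v^\top\preceq I$ and $\sum b_v^\top b_v\le d$. For every $m'\ge r$ there are weights $c_v\ge0$, at most $m'$ of them nonzero, with
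\[
\sum c_va_va_v^\top\succeq\Big(1-\sqrt{\tfrac{r-1}{m'}}\Big)^2I,\qquad
\sum c_vb_vb_v^\top\preceq\Big(1+\sqrt{\tfrac d{m'}}\Big)^2I .
\]
\end{theorem}

We need two lemmas. The first compares the orders between one and two. The second gives a convex relaxation for $k=1$.

\begin{lemma}\label{le:compare}
For $M=I$ and $1\le k\le2$, every $S$ satisfies $\Omega_1(S)\le\Omega_k(S)\le N^{1-1/k}\Omega_1(S)$.
\end{lemma}
\begin{proof}
We may assume $\emptyset\ne S\ne V$. Let $\lambda=\Omega_1(S)$, and let $g\in L_2(S^c)$ be a unit minimizer. Replacing $g$ by $|g|$, we may take $g\ge0$. The vector $Lg$ equals $\lambda g$ on $S^c$, is nonpositive on $S$, and sums to zero. Its restriction to $S$ thus has $\ell_1$ norm $\lambda\sum_vg_v\le\lambda\sqrt{N-1}$, and so $\|Lg\|^2\le N\lambda^2$. Log-convexity gives $g^\top L^kg\le\lambda^{2-k}(N\lambda^2)^{k-1}=N^{k-1}\lambda^k$.
\end{proof}

\begin{lemma}\label{le:sdp}
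Let $0<7\omega\le\OPT_1(m)$ and $B=M+L/\omega$. There is a diagonal matrix $T\succeq0$ with
\begin{equation}\label{eq:sdp}
f^\top Tf\ge\tfrac14\|f\|^2\ \text{ on }PW_\omega,\qquad T\preceq B,\qquad \operatorname{tr}(TB^{-1})\le m .
\end{equation}
\end{lemma}
\begin{proof}
Let $S$ be optimal for $k=1$. Let $Hf=\sum_{s\in S}f_sp^s$ minimize $g^\top Bg$ among the signals $g$ that agree with $f$ on $S$. By the maximum principle, $p^s\ge0$ and $\sum_sp^s\le\mathbf 1$. Put $T_{ss}=\ip{p^s}{\mathbf 1}$ for $s\in S$, and $T_{vv}=0$ otherwise.

The Schur complement of $B$ onto $S$ has entries $(p^s)^\top Bp^{s'}$. Like those of $B$, they are nonpositive off the diagonal. Each $p^s$ is $B$-orthogonal to $L_2(S^c)$, so row $s$ sums to $(p^s)^\top B\mathbf 1=T_{ss}$. The Schur complement is therefore $T_S$ plus a Laplacian, and
\[
f^\top Tf\le(Hf)^\top B(Hf)\le f^\top Bf .
\]
The trace bound follows because $T\preceq B$ and $T$ has rank $m$.

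For $f\in PW_\omega$, the signal $g=f-Hf$ vanishes on $S$. Hence $8\|g\|^2\le g^\top Bg\le f^\top Bf\le2\|f\|^2$, and $\|Hf\|\ge\|f\|/2$. Finally, Jensen's inequality at each node gives $\|Hf\|^2\le f^\top Tf$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Let $u^1,\dots,u^N$ be orthonormal eigenvectors of $A$, in increasing order of eigenvalue. Apply Theorem~\ref{th:bss} with $a_v=\sqrt{M_{vv}}\,(u^1_v,\dots,u^m_v)^\top$, $b_v=e_v$ and $d=N$. Let $S_\infty$ be the support of the weights. Each weight is at most $4N/m$. Hence every signal in $U=\operatorname{span}(u^1,\dots,u^m)$ has at least a fraction $\theta=\gamma^2m/(4N)$ of its squared norm on $S_\infty$. Equivalently, the squared cosine of the angle between $U$ and $L_2(S_\infty^c)$ is at most $1-\theta$. Every unit $f\in L_2(S_\infty^c)$ then satisfies $\ip f{A^kf}\ge\theta\lambda_{m+1}^k$. With~\eqref{eq:ceiling}, this proves~\eqref{eq:alginf}.

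Next suppose that $\OPT_1(m)/14\le\omega\le\OPT_1(m)/7$, and solve the semidefinite program~\eqref{eq:sdp}. By~\eqref{eq:ceiling}, $r=\dim PW_\omega\le m$. Apply Theorem~\ref{th:bss} with $a_v=2\sqrt{T_{vv}}\,(u^1_v,\dots,u^r_v)^\top$, $b_v=\sqrt{T_{vv}}\,B^{-1/2}e_v$ and $d=m$. We obtain a diagonal matrix $T'\preceq4B$, supported on a set $S_1$ of at most $m'$ nodes, with $f^\top T'f\ge\gamma^2\|f\|^2/4$ on $PW_\omega$.

Write $f\in L_2(S_1^c)$ as $f_0+g$, with $f_0\in PW_\omega$ and $g\perp PW_\omega$. Then $\|g\|^2\le\ip g{Ag}/\omega\le\ip f{Af}/\omega$. Since $f_0=-g$ on $S_1$,
\[
\tfrac14\gamma^2\|f_0\|^2\le g^\top T'g\le4g^\top Bg\le8\ip f{Af}/\omega .
\]
Thus $\Omega_1(S_1)\ge\gamma^2\omega/33$, which gives~\eqref{eq:algone}. To find a suitable $\omega$, we try all powers of two between $\min_v\Omega_1(\{v\})/14$ and $\lambda_N$, and keep the best set. The last claim of the theorem follows from Lemma~\ref{le:compare}.
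\end{proof}

\section{Hardness of the Intermediate Orders}
The reduction rests on the following observation. When $k>1$, a sample at a node of high degree reveals the average of a smooth signal over the neighbors of that node, far more precisely than smoothness alone would. Such a sample acts as an almost exact linear equation. We arrange that a certain sum is determined by few equations if an exact cover exists, and is left free if there is no small cover.

One free sum of ordinary size is not enough to make $\Omega_k$ small. We therefore pass it through a chain which doubles its amplitude at each step, and lowers its frequency by the factor $4^{1/k}$. Each step then adds about the same amount to $\ip f{A^kf}$, while $\|f\|^2$ grows fourfold. The largest workable length of the chain determines the exponent.

\subsection{A Linear System with a Doubling Chain}
We start from the following form of the hardness of set cover.

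\begin{theorem}[\cite{BGLR}, as stated in~\cite{ABSS}]\label{th:cover}
For every constant $c>1$, given nonempty sets $F_1,\dots,F_q\subseteq[n]$ and an integer $m_0$, it is NP-hard to distinguish the following cases.
\textsc{Yes}: some $m_0$ of the sets partition $[n]$.
\textsc{No}: no collection of at most $cm_0$ of the sets covers $[n]$.
\end{theorem}

We take $c=4\beta$. Disjoint copies of an instance preserve both cases, so we may assume that $n+q\le m_0^2$ and that $m_0$ is large. Let $Z$ be the power of $4$ in $[4m_0^2,16m_0^2)$. Fix an integer $\sigma\ge7$, to be chosen in terms of $\eta$, and define $\ell$ by
\[
4^\ell=Z^\sigma .
\]
All estimates below are for sufficiently large $Z$, and $o(1)$ refers to $Z\to\infty$. In particular, $2(\ell+1)\le m_0$ and $4\beta m_0<Z$.

Put $\kappa=\min\{k,2\}$, except in case (c) with $k\ge3$, where $\kappa=3$. Let $\tau_j=2^{-\lceil2j/\kappa\rceil}$, so that
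\begin{equation}\label{eq:tau}
4^{-j}/8\le\tau_j^\kappa\le4^{-j}.
\end{equation}

The \emph{variables} are the elements of $[n]$, together with two chain variables $y_j,y_j'$ for each level $0\le j\le\ell$. A \emph{constraint} $h$ is a set of variables, and stands for the equation that they sum to zero. The constraints and their weights $w_h$ are as follows.
\begin{itemize}
\item The sets $F_1,\dots,F_q$, with weight $1/Z$.
\item At level $0$, the sets $h_0=[n]\cup\{y_0\}$ and $[n]\cup\{y_0'\}$, with weight $\tau_0=1$.
\item At level $j\ge1$, the sets $\{y_{j-1},y_{j-1}',y_j\}$ and $\{y_{j-1},y_{j-1}',y_j'\}$, with weight $\tau_j$.
\end{itemize}
There are at most $Z$ variables and at most $Z$ constraints, and the smallest weight is $\tau_\ell$. Put $\tau(x)=1$ for $x\in[n]$, and $\tau(y_j)=\tau(y_j')=\tau_j$. Then
\begin{equation}\label{eq:load}
\sum_{h\ni x}w_h\le3\tau(x)\le3 .
\end{equation}
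The budget is $m=m_0+2(\ell+1)\le2m_0$.

\subsection{Graph Model for the Linear System}
The graph depends on three powers of $4$, called $R$, $Q$ and $P$.
\begin{itemize}
\item In cases (a) and (b), $R=1$. In case (c), $R$ is the least power of $4$ with $R\ge1/\tau_\ell$.
\item If $\kappa\le2$, then $Q$ is the least power of $4$ with $Q^{\kappa-1}\ge Z^{20}4^\ell R^\kappa$. If $\kappa=3$, then $Q=Z^{20}4^\ell$.
\item In cases (a) and (c), $P=Q$. In case (b), $P=4^\ell$.
\end{itemize}
Put $\mu=P/Q$, $n_h=\lceil Rw_h\rceil$ and $\bar w_h=w_h/n_h$. For case (a) the reader may simply take $R=\mu=n_h=1$.

In all cases $P\ge4^\ell$ and $\mu\le1$. We also have $\tau_\ell\ge Z^9/\sqrt Q$. For $\kappa\le2$ this follows from $\tau_\ell^\kappa\ge Z^{18}Q^{1-\kappa}$, and for $\kappa=3$ from $\tau_\ell\ge2^{-\ell-1}$. Therefore
\begin{equation}\label{eq:scales}
\min\{\bar w_h,1/R\}\ge\tau_\ell/4\ge Z^8/\sqrt Q,\qquad \nu:=Q\min_h\bar w_h\ge Z^8\sqrt Q .
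\end{equation}

The graph has three kinds of nodes.

\emph{Classes.} Each variable $x$ has a class $C_x$ of $P$ nodes of mass $1$, which carries an expander. To build it, take the $8$-regular Margulis--Gabber--Galil multigraph on $P/R$ nodes, whose second eigenvalue is at most $5\sqrt2$~\cite{GG,HLW}. Delete its loops and merge its parallel edges. Then replace each node by $R$ nodes, and each edge by a complete bipartite graph with edge weights $1/R$. The nonzero Laplacian eigenvalues of the result lie in $[1/9,16]$.

\emph{Hubs.} Each constraint $h$ has $n_h$ hubs of mass $\mu$. Each of them is joined with weight $\bar w_h$ to every node of $\bigcup_{x\in h}C_x$. Note that $n_h\le R=n_{h_0}$.

\emph{Tuning nodes.} Each constraint $h$ has $Z$ tuning nodes of mass $\mu$. Each of them is joined, by one edge of weight $\mu/R$, to every hub that belongs to $h$ or to $h_0$.

The graph is connected, has between $P$ and $3ZP$ nodes, and can be built in polynomial time. In case (c), every mass is $1$ and every edge weight is $1/R$.

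At a hub $z$ of $h$, writing $t\sim z$ for the adjacent tuning nodes, we have
\begin{equation}\label{eq:hub}
(Af)_z=A_{zz}f_z-\frac{\bar w_h}\mu\sum_{x\in h}\sum_{v\in C_x}f_v-\frac1R\sum_{t\sim z}f_t .
\end{equation}
Here $|h|\bar w_hQ\le A_{zz}\le2Z\bar w_hQ$. There are at most $Z^2$ tuning nodes, so the last term has modulus at most $Z\|f\|/(R\sqrt\mu)$.

Let $\Hc$ be the space of signals that are constant on the hubs of each constraint. It is invariant under $A$. Call a signal \emph{bandlimited} if it lies in $PW_{19}$, and let $\Pi$ be the orthogonal projector onto $PW_{19}^\perp$.

\begin{lemma}\label{le:gap}
Every eigenvalue of $A$ is at most $19$ or at least $\nu$. The dimension of $\Pi\Hc$ equals the number of constraints. Every bandlimited $f$ satisfies $|f_z|\le2\|f\|/\sqrt P$ at every hub $z$.
\end{lemma}
\begin{proof}
No two hubs are adjacent, so the Rayleigh quotient is at least $\nu$ on signals supported on the hubs. On signals that vanish on the hubs it is at most $19$: the classes contribute at most $16+3$ by~\eqref{eq:load}, and the tuning nodes at most $2$. The first two claims follow from the Courant--Fischer theorem, applied in the whole space and in $\Hc$.

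For the last claim, solve~\eqref{eq:hub} for $f_z$ and use $|(Af)_z|\le19\|f\|/\sqrt\mu$. This gives
\[
|f_z|\le\frac{\|f\|}{\sqrt P}+\frac{(19+Z)\|f\|}{\sqrt\mu\,\nu}.
\]
By~\eqref{eq:scales}, $\sqrt\mu\,\nu\ge Z^8\sqrt P$.
\end{proof}

\subsection{Cut-off Estimate when an Exact Cover Exists}
\begin{lemma}\label{le:yes}
In the \textsc{Yes} case, some set $S$ of $m$ nodes has $\Omega_k(S)\ge1/10$.
\end{lemma}
\begin{proof}
Let $S$ contain one hub of each set in the partition, and one hub of each constraint at the levels $0,\dots,\ell$. Take a unit signal $f\in L_2(S^c)$, and let $\En=\ip f{Af}$ be its Dirichlet energy. By the monotonicity of moments, it suffices to prove $\En\ge1/10$ under the assumption $\ip f{A^\kappa f}\le1$. This assumption implies $\En\le1$. Put $\bar f_x=P^{-1/2}\sum_{v\in C_x}f_v$.

\emph{The sampled equations almost hold.} Let $z\in S$ be a hub of $h$. Since $f_z=0$, equation~\eqref{eq:hub} gives
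\begin{equation}\label{eq:measure}
\bar w_h\sqrt Q\,\Big|\sum_{x\in h}\bar f_x\Big|\le\sqrt\mu\,|(Af)_z|+Z/R .
\end{equation}
Suppose first that $\kappa\le2$, and let $e$ be the unit signal supported at $z$. Since $0\le2-\kappa\le1$, the inequalities of Cauchy--Schwarz and Jensen give
\[
\sqrt\mu\,|(Af)_z|=|\ip e{Af}|\le\ip e{A^{2-\kappa}e}^{1/2}\le A_{zz}^{1-\kappa/2}.
\]
The right side of~\eqref{eq:measure} is thus at most $2Z(\bar w_hQ)^{1-\kappa/2}$. Using $\bar w_h\ge w_h/R$ and the definition of $Q$, we get
\[
\Big|\sum_{x\in h}\bar f_x\Big|\le2Z\,\bar w_h^{-\kappa/2}Q^{(1-\kappa)/2}\le2Z^{-9}2^{-\ell}w_h^{-\kappa/2}.
\]
If $\kappa=3$, then $\mu=1$, $\bar w_h=1/R$, $\nu=P/R$ and $R^3\le512\cdot4^\ell\le P$. Splitting $f$ into $(I-\Pi)f$ and $\Pi f$, Lemma~\ref{le:gap} gives
\[
|(Af)_z|\le38/\sqrt P+\nu^{-1/2}\le39/R .
\]
Then~\eqref{eq:measure} bounds the sum by $2Z/\sqrt P=2Z^{-9}2^{-\ell}$.

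In both cases, $|\sum_{x\in h}\bar f_x|$ is at most $Z^{-7}2^{-\ell}$ for a set of the partition, and at most $Z^{-7}2^{j-\ell}$ for a constraint at level $j$.

\emph{The chain variables are small.} Adding over the partition gives $|\sum_{x\in[n]}\bar f_x|\le Z^{-6}2^{-\ell}$. Induction on the level then gives
\[
|\bar f_{y_j}|,\ |\bar f_{y_j'}|\le2^{j-\ell}\big(Z^{-6}+(j+1)Z^{-7}\big).
\]
Hence the sum of $\bar f_x^2$ over the chain variables is $o(1)$.

\emph{The energy controls the rest.} We bound four parts of $\|f\|^2$, charging disjoint sets of edges.
\begin{enumerate}
\item The class of a chain variable $x$ contributes at most $\bar f_x^2$ plus $9$ times the energy of its expander.
\item Let $C$ be the union of the classes of $[n]$. The edges from $C$ to the $R$ hubs of $h_0$ have weight $1/R$. Their energy is therefore at least
\[
\min_{\theta\in\mathbb R}\sum_{v\in C}(f_v-\theta)^2=\sum_{v\in C}f_v^2-\frac1n\Big(\sum_{x\in[n]}\bar f_x\Big)^2=\sum_{v\in C}f_v^2-o(1).
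\]
\item For a hub $z$ of $h$, average $f_z^2\le2(f_z-f_v)^2+2f_v^2$ over an adjacent class. As $\En\le1$, this gives $f_z^2\le4/(\bar w_hP)$, so $\mu f_z^2\le4/\nu$. All hubs together contribute at most $4ZR/\nu=o(1)$.
\item For a tuning node $t$, average $f_t^2\le2(f_t-f_z)^2+2f_z^2$ over the hubs $z$ of $h_0$. All tuning nodes together contribute at most twice the energy of their edges, plus $8Z^2/\nu=o(1)$.
\end{enumerate}
Thus $1\le9\En+o(1)$, and $\En\ge1/10$.
\end{proof}

\subsection{Cut-off Estimate when No Small Cover Exists}
\begin{lemma}\label{le:no}
In the \textsc{No} case, every set $S$ with $|S|\le4\beta m_0$ has $\Omega_k(S)\le19\,(Z^64^{-\ell})^{1/k}$.
\end{lemma}

To prove this, we first attach a smooth signal to each variable. When $k>2$, even a tiny component above the spectral gap could dominate $\ip f{A^kf}$. The tuning nodes allow us to remove that component exactly.

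\begin{lemma}\label{le:bump}
Let $|S|<Z$. For each variable $x$ there is a signal $\chi^x$ with the following properties. It equals $1$ on $C_x$, and $1/|h|$ on the hubs of each constraint $h\ni x$. It vanishes on all other classes and hubs, and on the tuning nodes in $S$. Moreover,
\[
\|A^{k/2}\chi^x\|^2\le19^kZ^3P\,\tau(x)^\kappa .
\]
\end{lemma}
\begin{proof}
Write $\tau=\tau(x)$. Let $\phi^x$ take the prescribed values on the classes and hubs, and vanish on all tuning nodes. Then $\|\phi^x\|^2\le P+\mu ZR\le2P$.

On each class, $A\phi^x$ is constant, with modulus at most $3\tau$ by~\eqref{eq:load}. At a hub, $\phi^x$ equals its average over the adjacent classes, so only the edges to tuning nodes contribute and $|(A\phi^x)_z|\le Z^2/R$. At a tuning node the modulus is at most $2$. By~\eqref{eq:scales},
\[
\|A\phi^x\|^2\le9ZP\tau^2+\mu Z^5+4\mu Z^2\le10ZP\tau^2 .
\]
It follows from~\eqref{eq:interp} that
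\begin{equation}\label{eq:phi}
\|A^{p/2}\phi^x\|^2\le10ZP\tau^p\qquad(0<p\le2).
\end{equation}
If $k\le2$, we take $\chi^x=\phi^x$ and are done. Assume from now on that $k>2$.

\emph{Removing the high frequencies.} For each constraint $h$, choose one of its tuning nodes outside $S$. Let $X\subseteq\Hc$ be the space of signals supported on the chosen nodes, and write $\xi_h$ for the values of $\xi\in X$.

Suppose that $\phi\in\{0,\phi^x\}$, that $\xi\in X$, and that $\phi+\xi$ is bandlimited. Then $\psi=A(\phi+\xi)$ is bandlimited, and applying $I-\Pi$ to it shows that
\[
\|\psi\|\le\|A\phi\|+19\|\xi\| .
\]
The signal $A\xi$ equals $-\xi_h/R$ on the hubs of $h\ne h_0$, and $-\sum_h\xi_h/R$ on the hubs of $h_0$. Since $A\xi=\psi-A\phi$, Lemma~\ref{le:gap} bounds each $|\xi_h|$ with $h\ne h_0$, and also $|\sum_h\xi_h|$, by
\[
\Theta=2R\|\psi\|/\sqrt P+Z^2 .
\]
The term $Z^2$ is absent if $\phi=0$. Hence $|\xi_{h_0}|\le Z\Theta$, and
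\[
\|\xi\|\le2Z\sqrt\mu\,\Theta\le\frac{4ZR}{\sqrt Q}\big(\|A\phi\|+19\|\xi\|\big)+2Z^3\sqrt\mu .
\]
By~\eqref{eq:scales}, the coefficient of $\|\xi\|$ on the right is less than $1/2$.

For $\phi=0$ the last term is absent, and so $\xi=0$. Thus $\Pi$ is injective on $X$. By the dimension count in Lemma~\ref{le:gap}, it maps $X$ onto $\Pi\Hc$. We can therefore choose $\xi\in X$ such that $\chi^x=\phi^x+\xi$ is bandlimited. This signal has the required values. With $R\le4/\tau_\ell$ and~\eqref{eq:scales}, the estimates above give
\begin{equation}\label{eq:xi}
\|\xi\|\le20Z^3\sqrt\mu\,\tau/\tau_\ell,\qquad \|\psi\|=\|A\chi^x\|\le4\sqrt{ZP}\,\tau .
\end{equation}
If $\kappa=2$, the lemma follows from $\|A^{k/2}\chi^x\|^2\le19^{k-2}\|\psi\|^2$.

\emph{The case $\kappa=3$.} Here $\mu=1$. On each class $C_{x'}$, the signal $\psi$ agrees with $A\phi^x$, so it is a constant $c_{x'}$ with $|c_{x'}|\le3\tau$. This constant is zero unless $x'$ shares a constraint with $x$, and then $\tau(x')\le2\tau$. Put $\tilde\psi=\sum_{x'}c_{x'}\phi^{x'}$. By~\eqref{eq:phi} with $p=1$,
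\[
\|A^{1/2}\tilde\psi\|\le14Z^{3/2}\sqrt{P\tau^3}.
\]
The difference $\psi-\tilde\psi$ vanishes on the classes. At each of the at most $ZR$ hubs, its modulus is at most $8\sqrt Z\tau+3\tau$, by Lemma~\ref{le:gap} and~\eqref{eq:xi}. On the tuning nodes its norm is at most $2Z+2\|\xi\|$. Hence $\|\psi-\tilde\psi\|\le Z^4\tau/\tau_\ell$. This is at most $\sqrt{P\tau^3}$, because
\[
(\tau/\tau_\ell)^2\le(\tau/\tau_\ell)^3\le8\cdot4^\ell\tau^3=8Z^{-20}P\tau^3 .
\]
Since $\psi=(I-\Pi)\psi$, we conclude that
\[
\|A^{3/2}\chi^x\|=\|A^{1/2}\psi\|\le\|A^{1/2}\tilde\psi\|+\sqrt{19}\,\|\psi-\tilde\psi\|\le15Z^{3/2}\sqrt{P\tau^3}.
\]
The lemma follows from $\|A^{k/2}\chi^x\|^2\le19^{k-3}\|A^{3/2}\chi^x\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:no}]
At most $4\beta m_0$ of the sets $F_1,\dots,F_q$ have a hub in $S$. Some element $i\in[n]$ lies in none of them. Put $b_i=1$, put $b_x=0$ for the other elements, and put
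\[
b_{y_j}=b_{y_j'}=-(-2)^j .
\]
This assignment satisfies the constraints at all levels, and every constraint that has a hub in $S$. So $g=\sum_xb_x\chi^x$ vanishes on all hubs and tuning nodes in $S$. By~\eqref{eq:tau}, $b_x^2\,\tau(x)^\kappa\le1$ for every $x$. Lemma~\ref{le:bump} therefore gives $\|A^{k/2}g\|\le19^{k/2}Z^{5/2}\sqrt P$.

For each class node $v\in S$, choose a distinct node $v'\notin S$ in the same class. Let $d=\sum_vg_v(e_{v'}-e_v)$. Then $\|d\|\le2^\ell\sqrt{2Z}\le\sqrt{2ZP}$. The signals supported on the classes, with sum zero on each class, form an invariant subspace on which $A$ has norm at most $19$. Hence $\|A^{k/2}d\|\le19^{k/2}\sqrt{2ZP}$.

The signal $f=g+d$ vanishes on $S$ and has $\ip f{A^kf}\le19^kZ^6P$. Its mean on $C_{y_\ell}$ is $\pm2^\ell$, so $\|f\|^2\ge4^\ell P$.
\end{proof}

\subsection{The Resulting Gap}
\begin{proof}[Proof of Theorem~\ref{th:hard}]
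Lemmas~\ref{le:yes} and~\ref{le:no} separate the \textsc{Yes} and \textsc{No} cases by the factor
\begin{equation}\label{eq:final}
Z^{(\sigma-6)/k}/190 .
\end{equation}
In case (a), $M=I$ and the graph is already an instance of~\eqref{eq:problem}. In case (c), we multiply all edge weights by $R$. This gives a simple unweighted graph, and multiplies every $\Omega_k(S)$ by $R$.

In case (b), we turn the masses into degrees. Let $\Lambda=2\max_vA_{vv}\ge2$. Take two copies of the graph, and join the two copies of each node $v$ by an edge of weight $\Lambda M_{vv}-D_{vv}\ge\Lambda M_{vv}/2$. The new degree of $v$ is $\Lambda M_{vv}$. Consider the operator $D^{-1}L$ of the new graph. It acts as $A/\Lambda$ on signals that are equal on the two copies. Its eigenvalues are at least $1$ on signals that are opposite on the two copies.

We use the budget $2m$. In the \textsc{Yes} case, sample both copies of the set in Lemma~\ref{le:yes}. If a signal vanishes there, so do its symmetric and antisymmetric parts, and hence $\Omega_k\ge1/(10\Lambda)$. In the \textsc{No} case, any $2\beta m$ nodes project to at most $4\beta m_0$ nodes of the original graph. Placing the signal from Lemma~\ref{le:no} on both copies gives the bound of that lemma divided by $\Lambda$. The gap~\eqref{eq:final} is unchanged.

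It remains to compare $Z$ with the number of nodes. From $N\le6ZP$ and the choice of parameters, we have
\[
\begin{array}{ll}
N^{\kappa-1}\le Z^{\sigma+22}&\text{in case (a)},\\[2pt]
N\le Z^{\sigma+22}&\text{in case (b), and in case (c) with }k\ge3,\\[2pt]
N^{\kappa-1}\le Z^{2\sigma+22}&\text{in case (c) with }k<3 .
\end{array}
\]
The last line uses $R^\kappa=O(Z^\sigma)$. Since $k\alpha(k)=\min\{k,2\}-1$, every case gives $N^{ka}\le Z^{\sigma+22}$.

Choose $\sigma\ge1/\eta$ with $\sigma-6\ge(1-\eta)(\sigma+22)$. The gap is then at least $N^{(1-\eta)a}/190$, and the budget is at most $Z\le N^\eta$. Evaluating $\Omega_k$ on the output of an $(N^{(1-\eta)a}/200,\beta)$-approximation would decide the problem in Theorem~\ref{th:cover}. Finally, the graph depends on $k$ only through $\kappa$, and $\kappa=2$ for all $k\ge2$ in cases (a) and (b).
\end{proof}

\section{Related Work}
The criterion $\Omega_k$ and its greedy heuristic come from~\cite{Anis14,Gadde14,Anis16}, and its interpretation through a GRF from~\cite{GO}. It has since been related to other selection rules~\cite{Sakiyama} and extended to multigraphs~\cite{Parada}. Guarantees for greedy selection under a different criterion, the mean squared error from noisy samples, are given in~\cite{Chamon}. For $k=1$, exact optimization was proved NP-hard in~\cite{Wang}, and a submodular surrogate was studied in~\cite{Clark}. A cut analogue of the case $k=1$ has a polylogarithmic approximation~\cite{John}. These results do not settle the approximability of any order $k>1$.

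For general matrices, many subset selection criteria are NP-hard and admit no approximation scheme~\cite{Ipsen}. Encoding exact covers as sparse linear combinations is a known idea~\cite{ABSS,Natarajan,Foster}, and we use it for the constraints $F_1,\dots,F_q$. Those reductions are free to choose the matrix. Here it must be a prescribed power of a Laplacian, and Theorem~\ref{th:alg} shows that this restriction matters. The new ingredients are the realization of equations by hubs, the doubling chain, and the exact removal of high frequencies.

The algorithms follow established lines. The bound~\eqref{eq:alginf} is a direct application of the sparsification results in~\cite{BSS,BDM,CDKU}, and we claim no novelty for it. The proof of~\eqref{eq:algone} solves a relaxation and then sparsifies it, as Kolla, Makarychev, Saberi and Teng did for algebraic connectivity~\cite{Kolla}. Both are included to show that Theorem~\ref{th:hard} is tight.

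\section{Conclusion and Future Work}
We determined the approximation exponent of sampling set selection by the estimated cut-off frequency, for every order $k\ge1$ and for both standard Laplacians. Passing from $k=1$ to any fixed higher order turns a problem with a constant factor approximation into one that is hard within a power of $N$. The optimal exponent is reached by selecting for one of the two extreme orders.

Three questions remain open. Without oversampling, our upper and lower bounds differ by a power of $m$, so they match only for small budgets. On unweighted graphs with $1<k<3$, the exponent is only known to lie between $\alpha(k)/2$ and $\alpha(k)$. Lastly, our instances rely on nodes of high degree, and the threshold may be smaller on graphs of bounded degree.

\end{document}
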